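# Credal Learning of Softmax Models: Logarithmic Pooling and the Computational Price of Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In credal learning, each instance is annotated with a convex set of label distributions. We ask how well such annotations can be exploited in polynomial time. We consider softmax models with $k$ labels, and assume that the model is well specified and that every annotation contains the true conditional distribution. With unlimited computation, the total variation error can be brought down to the mean diameter $\alpha$ of the annotations. We show that efficient proper learning is governed by a different quantity, the diameter of their closure under logarithmic pooling. There are three main results: 1) for fixed $k$, stochastic gradient descent attains the mean diameter of this closure, and this is optimal up to a universal constant for *every* credal set: unless NP = RP, no polynomial-time proper learner reaches $1/50$ of that diameter when the annotator uses the set together with one nearly precise annotation; 2) error $2\alpha$ is attainable in time polynomial in $k$ for 3-monotone lower probabilities, and error $(k-1)\alpha$ in general, while for probability intervals the factor $k$ is necessary for proper learners unless NP = RP; 3) assuming subexponential hardness of continuous learning with errors, no polynomial-time learner, proper or not, achieves error bounded away from 1 from probability intervals of diameter $O(\log^5k/k)$.

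## 1 Introduction

Credal sets [1] let an annotator state what it knows about a label distribution without committing to a single one. They are used as training targets in label relaxation [14], in self-supervised learning [15] and in learning from annotator disagreement [21]. In these applications the trained model ends in a softmax layer. The usual training principle is optimistic risk minimization (ORM) [13], which looks for a model whose predictions lie in, or close to, the annotations.

Campagner [5] began the theoretical study of this setting. He bounded the risk in terms of the *ambiguity* $\alpha$ of the annotator, that is, the mean diameter of its credal sets. He also gave a polynomial-time algorithm for ORM under a joint convexity assumption, covering probability intervals, possibility distributions, comparative assessments and linear credal sets alike. A recent cross-entropy bound of Wang and Chau [21] has a similar form. Two gaps remain for softmax models. These bounds multiply $\alpha$ by a constant that grows with the range of the logits. Moreover, joint convexity fails (see Section 2.1). It has therefore been unclear what accuracy is attainable in polynomial time, and whether the kind of credal set matters.

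In this work we answer both questions, for a well-specified model and an annotator whose sets always contain the truth. A credal set is closed under arithmetic averaging. Its *logarithmic hull* is its closure under normalized geometric averaging, known as logarithmic pooling [11]. We show that: 1) for fixed $k$, the diameter of the hull determines the best error of polynomial-time proper learners up to a factor 50, for every family of credal sets that includes the nearly precise linear-vacuous ones, unless NP = RP (Theorems 2.2 and 2.3); 2) the hull is at most twice as wide as the set for 3-monotone lower probabilities, which include belief functions and possibility distributions, but can be $k-1$ times as wide for probability intervals, which are 2-monotone (Propositions 2.1 and 2.2, Example 2.1); 3) under a standard lattice assumption, improper learners also lose a factor $k/\mathrm{polylog}\,k$ on probability intervals as $k$ grows (Theorem 2.4). One label sampled from the true distribution per instance makes softmax learning a convex problem. By the third result, a correct description of that whole distribution to accuracy $\tilde O(1/k)$ can be useless to every efficient learner.

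The closest earlier results concern other kinds of supervision. Fotakis et al. [10] learn softmax models efficiently from coarse labels, when the coarsening is independent of the instance. Rohatgi et al. [17] show that efficient learning of autoregressive softmax models amplifies misspecification as the sequence length grows. For exact satisfiability of semi-algebraic constraints together with linear equations, Bodirsky et al. [2] identified a form of convexity as the boundary of tractability. Our lower bounds use two established techniques. Theorem 2.3 uses folding and decoding of Smooth Label Cover, as in [3, 9, 12]. Theorem 2.4 approximates a periodic function by a polynomial outside a rare tail event, as in the hardness of learning halfspaces from noisy labels [6, 8, 19]. In those halfspace results some labels are wrong, whereas here the annotator never errs.

## 2 Methods

Let $Y=\{1,\dots,k\}$ with $k\ge2$, and let $\Delta(Y)$ be the set of distributions on $Y$. We write $\mathrm{TV}(p,q)=\sum_y(p_y-q_y)_+$, and all diameters refer to this distance. A *credal set* is a polytope $C\subseteq\Delta(Y)$ given by rational linear inequalities. We assume that the set $C^+$ of its strictly positive members is non-empty, so that $C^+$ is dense in $C$.

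The lower probability of $C$ is $\underline P(A)=\min_{p\in C}p(A)$, and we put $l_y=\underline P(\{y\})$. A *probability interval* is a credal set defined by lower and upper bounds on single labels. It is *linear-vacuous* if it is defined by lower bounds alone. We call $C$ *$j$-monotone* if, for all events $A_1,\dots,A_i$ with $i\le j$,

$$\underline P(A_1\cup\dots\cup A_i)\ \ge\sum_{\emptyset\ne I\subseteq\{1,\dots,i\}}(-1)^{|I|+1}\,\underline P\Big(\bigcap_{a\in I}A_a\Big).$$

Probability intervals are 2-monotone [7]. Belief functions, including those induced by possibility distributions and by sets of candidate labels, are $j$-monotone for all $j$ [1].

The softmax map is $\sigma(s)_y=e^{s_y}/\sum_ze^{s_z}$. Its derivative in direction $v$ has $\ell_1$ norm $\sum_y\sigma(s)_y|v_y-\langle\sigma(s),v\rangle|\le\|v\|_\infty$. Hence

$$\mathrm{TV}(\sigma(s),\sigma(s'))\le\|s-s'\|_\infty.\tag{1}$$

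**Definition 2.1.** *The* logarithmic hull *of $C$ is*

$$\mathrm{Hull}(C)=\Big\{\sigma\Big(\sum_{a=1}^r\lambda_a\ln p^a\Big):\ r\ge1,\ p^a\in C^+,\ \lambda_a\ge0,\ \sum_a\lambda_a=1\Big\}.$$

*We set $\alpha(C)=\operatorname{diam}C$, $\ \alpha_{\log}(C)=\operatorname{diam}\mathrm{Hull}(C)$ and $\alpha_{\rm low}(C)=1-\sum_yl_y$.*

The next two results compare these three measures of ambiguity.

**Proposition 2.1.** *Every credal set satisfies $\alpha(C)\le\alpha_{\log}(C)\le\alpha_{\rm low}(C)\le(k-1)\,\alpha(C)$.*

*Proof.* The first inequality holds because $C^+\subseteq\mathrm{Hull}(C)$. A geometric mean of members of $C$ dominates $l$ coordinatewise. Its total mass is at most 1 by the inequality of arithmetic and geometric means, so it still dominates $l$ after normalization. Any two distributions that dominate $l$ are within distance $\alpha_{\rm low}(C)$, which gives the second inequality. For the third, take $p\in C$ with $p_1=l_1$. Then $\alpha_{\rm low}(C)=\sum_{y\ge2}(p_y-l_y)$, and each term is at most $\alpha(C)$. □

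**Proposition 2.2.** *If $C$ is 3-monotone, then $\alpha_{\rm low}(C)\le2\alpha(C)$.*

*Proof.* Let $S,T$ be disjoint events with $|T|=3$. Apply 3-monotonicity to the three events $(S\cup T)\setminus\{y\}$, $y\in T$. This shows that the third difference $\sum_{I\subseteq T}(-1)^{3-|I|}\underline P(S\cup I)$ is non-negative.

Let $A_t$ contain each label independently with probability $t$. Write $\omega=\alpha_{\rm low}(C)$ and $G(t)=\mathbb E\,\underline P(A_t)-(1-\omega)t$. Then $G(0)=G'(0)=0$ and $G(1)=\omega$. Also, $G'''$ is a non-negative combination of third differences, so $G'$ is convex on $[0,1]$. It follows that $G'(t/2)\le G'(t)/2$, and integration gives $G(1/2)\le\omega/4$.

For every event $A$ we have $\alpha(C)\ge1-\underline P(A)-\underline P(Y\setminus A)$. Averaging over $A=A_{1/2}$ yields $\alpha(C)\ge\omega-2G(1/2)\ge\omega/2$. □

**Example 2.1.** Let $C$ be the probability interval $\{p:\ p_y\le1/(k-1)\text{ for all }y\}$. Its diameter is $1/(k-1)$. It contains the distribution $p^z$ that gives a small mass $\epsilon$ to $z$ and is uniform elsewhere. As $\epsilon\to0$, the equally weighted pool of the $p^z$ with $z\neq y$ tends to the point mass on $y$. Hence $\alpha_{\log}(C)=1=(k-1)\alpha(C)$.

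### 2.1 Credal Learning

Instances lie in the Euclidean unit ball of $\mathbb R^d$. The hypotheses are $h_W(x)=\sigma(Wx)$ with $W\in\mathbb R^{k\times d}$.

**Definition 2.2.** *A* calibrated problem *with norm bound $B$ consists of a distribution $\mathcal D$ of pairs $(x,C)$ and a matrix $W^*$ with $\|W^*\|_F\le B$, such that $h_{W^*}(x)\in C$ almost surely. We write $\alpha$, $\alpha_{\log}$ and $\alpha_{\rm low}$ for the means of the corresponding measures of $C$ under $\mathcal D$.*

The distribution $h_{W^*}(x)$ is the true conditional law of the label. In the terminology of [5], the annotator is calibrated and has degree of ambiguity $\alpha$. No other assumption is made on how it chooses $C$.

A learner receives $B$ and independent examples from $\mathcal D$, and returns a predictor $\hat h$ with values in $\Delta(Y)$. Its *error* is $\mathbb E\,\mathrm{TV}(\hat h(x),h_{W^*}(x))$, where the expectation covers training and a fresh instance. It is *proper* if $\hat h=h_W$ for some $W$, of any norm. It is *efficient* if training and prediction take time polynomial in $d$, $k$, $B$ and the encoding length of an example. When an accuracy $\epsilon$ is requested, the time may also be polynomial in $1/\epsilon$.

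The algorithmic results of [5] require the loss to be jointly convex in the target distribution and the hypothesis. The proof of Proposition 2.1 in [5] asserts this for the Kullback–Leibler divergence and the parameter of an exponential family, but it does not hold there. For two labels, with target $p$, logit $\theta$ and prediction $q$, the Hessian in $(p,\theta)$ has determinant $\frac{q(1-q)}{p(1-p)}-1$, which can be negative.

### 2.2 Learning-Theoretic Properties

We first record the statistical benchmark. It follows from standard arguments.

**Theorem 2.1.** *Given $m$ examples from a calibrated problem, let ORM return a matrix $W$ with $\|W\|_F\le B$ and $h_W(x_i)\in C_i$ for all $i$. Its error is at most $\alpha+B\sqrt{8k/m}$. Conversely, for every credal set $C$ and every $t<\alpha(C)/2$, every learner has error greater than $t$ on some calibrated problem whose only annotation is $C$.*

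*Proof.* By (1), the loss $s\mapsto\min_{p\in C}\mathrm{TV}(\sigma(s),p)$ is 1-Lipschitz in the Euclidean norm. By symmetrization and the vector contraction inequality [16], the expected supremum over $\|W\|_F\le B$ of its population mean minus its sample mean is at most

$$\frac{2\sqrt2}{m}\,\mathbb E\sup_{\|W\|_F\le B}\sum_{i,y}\varepsilon_{iy}(Wx_i)_y\le B\sqrt{8k/m},$$

where the $\varepsilon_{iy}$ are independent random signs. The output of ORM has sample loss zero. The triangle inequality adds $\alpha$.

For the converse, take a single instance and two members of $C^+$ at distance greater than $2t$. Either can be the truth, and both produce the same data. □

Thus, information-theoretically, the irreducible error is of order $\alpha$, whatever the shape of the annotations, the number of labels or the size of the logits.

### 2.3 Complexity-Theoretic Properties

A loss that is convex in the logits and vanishes on $C^+$ must, if it is non-negative, also vanish on $\mathrm{Hull}(C)$. We show first that convex losses need not lose more than this. We then show that, up to a constant factor, no efficient proper learner can lose less.

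We use two surrogate losses. The first is

$$\Lambda^{\rm low}_C(s)=\sum_{y:\,l_y>0}l_y\big(\ln l_y-\ln\sigma(s)_y\big)_+ .$$

For the second, fix a rational $\epsilon\in(0,1)$ and put $\beta=1+\epsilon$ and $J=\lceil(2B+\ln k)/\ln\beta\rceil$. Call $j\in\{0,\dots,J\}^k$ *active* if the box $\{p:\beta^{-j_y-1}\le p_y\le\beta^{-j_y}\text{ for all }y\}$ meets $C$. Let $P_C$ be the convex hull of the vectors $-j\ln\beta$ with $j$ active, plus all multiples of the all-ones vector. Define

$$\Lambda^{\log}_C(s)=\min_{u\in P_C}\|s-u\|_\infty .$$

---

**Algorithm 1** Stochastic gradient descent with a surrogate $\Lambda$

1. Set $W_1=0$.
2. For $t=1,\dots,m$: draw $(x_t,C_t)$, take a subgradient $g_t$ of $\Lambda_{C_t}$ at $W_tx_t$, and set $W_{t+1}=W_t-\frac{B}{\sqrt{2m}}\,g_tx_t^\top$.
3. Return $\bar W=\frac1m\sum_{t=1}^mW_t$.

---

**Theorem 2.2.** *On every calibrated problem, Algorithm 1 has the following guarantees.*

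- *With $\Lambda^{\rm low}$, its error is at most $\alpha_{\rm low}+B\sqrt{2/m}$, and each step takes polynomial time. Here $\alpha_{\rm low}\le(k-1)\alpha$, and $\alpha_{\rm low}\le2\alpha$ if the annotations are 3-monotone.*
- *With $\Lambda^{\log}$, its error is at most $\alpha_{\log}+2\epsilon+B\sqrt{2/m}$. For fixed $k$, each step takes time polynomial in $d$, $B$, $1/\epsilon$ and the encoding length.*

*Proof.* Both surrogates are convex. The subgradients of the first are combinations of the vectors $\sigma(s)-e_y$ with non-negative weights summing to at most 1. Those of the second have $\ell_1$ norm at most 1. Hence $\|g_tx_t^\top\|_F\le\sqrt2$, and the standard bound for stochastic subgradient descent [18, Theorem 14.8] gives

$$\mathbb E\,\Lambda_C(\bar Wx)\le\mathbb E\,\Lambda_C(W^*x)+B\sqrt{2/m}.\tag{2}$$

Write $p^*=h_{W^*}(x)$. Since $p^*\ge l$, we have $\Lambda_C^{\rm low}(W^*x)=0$. For $q=\sigma(s)$, the inequality $l_y-q_y\le l_y\ln(l_y/q_y)$ gives

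$$\mathrm{TV}(p^*,q)\le\sum_y(p^*_y-l_y)+\sum_y(l_y-q_y)_+\le\alpha_{\rm low}(C)+\Lambda^{\rm low}_C(s).$$

The first error bound now follows from (2), and the comparisons with $\alpha$ from Propositions 2.1 and 2.2. The numbers $l_y$ are computed by linear programming.

For the second bound, note that $p^*_y\ge e^{-2B}/k$ for all $y$. So $p^*$ lies in an active box, and $\Lambda_C^{\log}(W^*x)\le\ln\beta\le\epsilon$. For each active $j$, the vector $-j\ln\beta$ is within $\ell_\infty$ distance $\epsilon$ of $\ln p$ for some $p\in C^+$. Hence every point of $P_C$ is within $\epsilon$ of a vector whose softmax lies in $\mathrm{Hull}(C)$. As $p^*\in\mathrm{Hull}(C)$, inequality (1) gives

$$\mathrm{TV}(p^*,\sigma(s))\le\alpha_{\log}(C)+\epsilon+\Lambda_C^{\log}(s),$$

and (2) applies again. Finding the active boxes and a subgradient takes $(J+1)^k+1$ linear programs, each of size polynomial in $(J+1)^k$ and the encoding length. □

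As usual, evaluating the elementary functions to polynomially many bits changes these bounds by an arbitrarily small amount. The bounds do not depend on $d$, so the algorithm also applies to kernel models. The norm $B$ affects only the number of examples and the running time, and not the irreducible error.

The following converse is our main result. It holds for each credal set separately, and its constant does not depend on $k$.

**Theorem 2.3.** *Fix $k$, a credal set $C$ with $\alpha_{\log}(C)>0$, and $\kappa>0$. There is a linear-vacuous set $C'$ with $\alpha_{\rm low}(C')\le\kappa$ and the following property. Unless NP = RP, no efficient proper learner has error at most $\alpha_{\log}(C)/50$ on all calibrated problems whose annotations belong to $\{C,C'\}$.*

In the hard instances, the true logits on the examples annotated by $C$ fluctuate among logarithms of members of $C$, around a centre that represents a distant point of the hull. The annotation $C'$ pins the prediction at that centre. Lemma 2.1 shows that it is hard to find a linear function whose fluctuations do not have median roughly zero. Lemma 2.2 shows that such fluctuations cannot bring the prediction back to $C$.

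We use the following form of Smooth Label Cover [12], stated also in [3]. An instance consists of a regular graph $(V,E)$ and maps $\pi_{e,v}:[N]\to[N']$, one for each edge $e$ and each endpoint $v$ of $e$. An assignment $A:V\to[N]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(A(u))=\pi_{e,v}(A(v))$. For every $\zeta>0$ there is $t=t(\zeta)$ such that, for every $\gamma>0$ and suitable constants $N,N'$, it is NP-hard to distinguish fully satisfiable instances from those in which every assignment satisfies less than a fraction $\zeta$ of the edges. This holds for instances with three further properties:

- (a) every fibre $\pi_{e,v}^{-1}(i)$ has at most $t$ elements;
- (b) for every $v$ and all $j\ne j'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(j)=\pi_{e,v}(j')$;
- (c) every set containing a fraction $\delta$ of the vertices induces at least a fraction $\delta^2/2$ of the edges.

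**Lemma 2.1.** *Fix a rational distribution $\lambda$ on $[r]$ with positive entries, and $\delta\in(0,1/2)$. In polynomial time one can map a Boolean formula to an explicitly listed rational distribution of vectors $z\in\mathbb Q^d$, with $\|z\|_2$ bounded by a constant, such that:*

- *if the formula is satisfiable, some $M\in\mathbb R^{r\times d}$ with $\|M\|_F\le\sqrt d$ has $Mz\in\{e_1-\lambda,\dots,e_r-\lambda\}$ for every $z$ in the support;*
- *otherwise, $\Pr(\langle f,z\rangle\ge0)\ge\frac12-\delta$ for every $f\in\mathbb R^d$.*

*Proof.* Let $\lambda_{\min}$ be the least entry of $\lambda$. Choose, in this order,

$$\tau=\frac{\delta\sqrt{\lambda_{\min}}}2,\qquad\zeta=\frac{\delta^2\tau^4}{128},\qquad t=t(\zeta),\qquad K=\frac{16t^2}{\tau^2},\qquad\gamma=\frac{\delta^2}{4K^2}.$$

Reduce the formula to Smooth Label Cover with these parameters. Identify $\mathbb R^d$ with the arrays $f=(f_{v,j})_{v\in V,j\in[N]}$ whose entries lie in $\mathbb R^r$. Let $\mathcal F$ be the subspace defined by

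$$\sum_{j\in\pi_{e,u}^{-1}(i)}f_{u,j}=\sum_{j\in\pi_{e,v}^{-1}(i)}f_{v,j}\qquad\text{for all }e=\{u,v\}\in E,\ i\in[N'].\tag{3}$$

The orthogonal projection $\Pi$ onto $\mathcal F$ is rational and computable in polynomial time.

Draw a uniform vertex $v$ and independent $a_1,\dots,a_N\sim\lambda$. Let $\Xi$ be the array with $\Xi_{v,j}=e_{a_j}-\lambda$ for $j\in[N]$, and with zero entries at all other vertices. Set $z=\Pi\,\Xi$. The support has at most $|V|r^N$ points, and $\|z\|_2\le\sqrt{2N}$.

*Satisfiable case.* Let $A$ satisfy all edges. For $a\in[r]$, let $f^a$ have entry $e_a$ at each position $(v,A(v))$ and zero entries elsewhere. Then $f^a\in\mathcal F$, so $\langle f^a,z\rangle=\langle f^a,\Xi\rangle$. The matrix $M$ with rows $f^a$ satisfies $Mz=e_{a_{A(v)}}-\lambda$ and $\|M\|_F^2=r|V|\le d$.

*Unsatisfiable case.* Since $\langle f,z\rangle=\langle\Pi f,\Xi\rangle$, we may assume $f\in\mathcal F$. For $g\in\mathbb R^r$, let $|g|_\lambda$ be the standard deviation of $g_a$ for $a\sim\lambda$. This is a seminorm. Put $n_v=(\sum_j|f_{v,j}|_\lambda^2)^{1/2}$, and call $v$ *heavy* if $|f_{v,j}|_\lambda>\tau n_v$ for some $j$.

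Given $v$, the value $\langle f,\Xi\rangle$ is a sum of independent centred terms. The $j$th term has standard deviation $|f_{v,j}|_\lambda$ and absolute value at most $|f_{v,j}|_\lambda/\sqrt{\lambda_{\min}}$. If $n_v=0$, the sum is zero. If $n_v>0$ and $v$ is not heavy, the Berry–Esseen theorem shows that the sum is non-negative with probability at least $\frac12-\tau/\sqrt{\lambda_{\min}}=\frac{1-\delta}2$. Since $(1-\delta)^2/2\ge\frac12-\delta$, it remains to show that less than a fraction $\delta$ of the vertices are heavy.

Suppose otherwise. For heavy $v$, define

$$L_v=\{j:|f_{v,j}|_\lambda\ge\tau n_v/2\},\qquad L'_v=\{j:|f_{v,j}|_\lambda\ge\tau n_v/(4t)\}.$$

These sets have at most $4/\tau^2$ and $K$ elements, respectively. Call an edge *good* if each endpoint $v$ is heavy and has $\pi_{e,v}$ injective on $L'_v$. By (b), (c) and regularity, at least a fraction $\delta^2/2-\gamma K^2=\delta^2/4$ of the edges are good.

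Take a good edge $e=\{u,v\}$ with $n_u\ge n_v$. Choose $j$ with $|f_{u,j}|_\lambda>\tau n_u$, and let $i=\pi_{e,u}(j)$. The other members of its fibre lie outside $L'_u$, so by (a) they contribute less than $\tau n_u/4$ in total. The common value in (3) therefore has seminorm greater than $3\tau n_u/4\ge3\tau n_v/4$.

In the fibre over $i$ at $v$, the members outside $L'_v$ contribute less than $\tau n_v/4$, and at most one member lies in $L'_v$. Such a member $j'$ must therefore exist and satisfy $|f_{v,j'}|_\lambda>\tau n_v/2$. Thus $j\in L_u$ and $j'\in L_v$ satisfy $e$.

Now assign to each heavy vertex an independent uniform element of $L_v$. The expected fraction of satisfied edges is at least $(\delta^2/4)(\tau^2/4)^2>\zeta$, a contradiction. □

The total variation distance is not convex in the logits, and the logits of different labels may fluctuate on very different scales. The next lemma handles both difficulties, using only the medians of pairwise differences.

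**Lemma 2.2.** *Let $b\in\mathbb R^k$, and let $S$ be a random vector in $\mathbb R^k$ with $\Pr(S_{y'}-S_y\ge b_{y'}-b_y)\ge3/7$ for all $y,y'$. Then every $p\in\Delta(Y)$ satisfies*

$$\mathbb E\,\mathrm{TV}(\sigma(S),p)\ge\tfrac17\,\mathrm{TV}(\sigma(b),p).$$

*Proof.* Define

$$R_y(s)=\sum_{y'}\big(p_ye^{s_{y'}-s_y}-p_{y'}\big)_+,\qquad\rho(s)=\sum_yp_y\min\{1,R_y(s)\}.$$

We first show that, for $q=\sigma(s)$,

$$\mathrm{TV}(q,p)\le\rho(s)\le3\,\mathrm{TV}(q,p).\tag{4}$$

With $t_y=p_y/q_y$ we have $R_y(s)=\sum_{y'}(t_yq_{y'}-p_{y'})_+$. Hence

$$t_y-1\le R_y(s)\le\mathrm{TV}(q,p)+(t_y-1)_+.$$

Whenever $p_y>q_y$, considering the cases $t_y\le2$ and $t_y>2$ gives

$$p_y-q_y\le p_y\min\{1,t_y-1\}\le2(p_y-q_y).$$

Summing over $y$ proves (4).

Now fix $y$ with $R_y(b)>0$. Let $\theta\in[0,1]$ be the fraction of the sum $R_y(b)$ contributed by those $y'$ for which $S_{y'}-S_y\ge b_{y'}-b_y$. By hypothesis, $\mathbb E\theta\ge3/7$. Each term of $R_y$ is non-negative and non-decreasing in its difference, so $R_y(S)\ge\theta R_y(b)$. Consequently $\min\{1,R_y(S)\}\ge\theta\min\{1,R_y(b)\}$. It follows that $\mathbb E\rho(S)\ge\frac37\rho(b)$, and (4) completes the proof. □

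*Proof of Theorem 2.3.* Write $h=\alpha_{\log}(C)$. If $\alpha(C)>h/25$, the claim follows from Theorem 2.1, with any admissible $C'$. Assume therefore that $\alpha(C)\le h/25$.

Fix $p\in C^+$. By the triangle inequality, some $\bar q\in\mathrm{Hull}(C)$ has $\mathrm{TV}(\bar q,p)>0.48h$. Write $\bar q=\sigma(U\lambda)$, where the columns of $U$ are $\ln p^1,\dots,\ln p^r$ with $p^a\in C^+$. By continuity, we may take $\lambda$ rational with positive entries. Let $C'=\{q:q\ge l'\}$, for a rational vector $0\le l'\le\bar q$ with $1-\sum_yl'_y\le\kappa$. All these objects are constants of the reduction.

Given a formula, apply Lemma 2.1 with this $\lambda$ and $\delta=1/14$. Let $c$ be a constant integer with $\|(1,z)\|_2\le c$ on the support. Define $\mathcal D$ as follows:

- with probability $7/8$, the instance is $x=(1,z)/c$ and the annotation is $C$;
- with probability $1/8$, the instance is $x_0=(1,0)/c$ and the annotation is $C'$.

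For a matrix $W$, let

$$Z(W)=\tfrac78\,\mathbb E_z\mathrm{TV}(h_W(x),p)+\tfrac18\,\mathrm{TV}(h_W(x_0),\bar q).$$

The support is explicitly listed, so $Z(W)$ can be computed to any fixed accuracy in polynomial time.

Suppose the formula is satisfiable, and put $W^*=c\,(U\lambda,\ UM)$. Then $h_{W^*}(x_0)=\bar q\in C'$. Also $W^*x=U\lambda+U(e_a-\lambda)=\ln p^a$ for some $a$, so $h_{W^*}(x)\in C$. The problem is thus calibrated, with $B=O(\sqrt d)$. A learner with error at most $h/50$ returns $W$ with

$$\mathbb EZ(W)\le h/50+\tfrac78\alpha(C)\le0.055h.$$

By Markov's inequality, $Z(W)<0.058h$ with probability at least $3/58$.

Suppose the formula is unsatisfiable, and let $W$ be arbitrary. Put $b=Wx_0$ and $S=Wx$. Each quantity $(S_{y'}-S_y)-(b_{y'}-b_y)$ is a linear function of $z$. By Lemma 2.1, it is non-negative with probability at least $3/7$. Lemma 2.2 then gives

$$Z(W)\ge\tfrac18\big(\mathrm{TV}(\sigma(b),p)+\mathrm{TV}(\sigma(b),\bar q)\big)\ge\tfrac18\mathrm{TV}(p,\bar q)>0.06h.$$

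Run the learner for its allotted polynomial time, and accept if it returns $W$ whose computed value of $Z$ is below $0.059h$. This test never accepts an unsatisfiable formula, and it accepts a satisfiable one with constant probability. Hence NP = RP. □

**Corollary 2.1.** *Fix $k$ and assume NP ≠ RP.*

1. *Let $\mathcal C$ be a family of credal sets containing all linear-vacuous sets of sufficiently small diameter, and let $h=\sup_{C\in\mathcal C}\alpha_{\log}(C)$. Consider calibrated problems with annotations in $\mathcal C$. The infimum of the worst-case errors of efficient proper learners lies in $[h/50,\ h]$.*
2. *Consider the least factor $A$ for which efficient proper learners attain error $A\alpha+\epsilon$ on calibrated problems, for every $\epsilon>0$. For 3-monotone annotations, $A\le2$. For probability intervals, $(k-1)/50\le A\le k-1$.*

*Proof.* The upper bounds are Theorem 2.2, and the lower bounds follow from Theorem 2.3. For the last one, use the set in Example 2.1 and $\kappa=1/(k-1)$. □

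The lower bound covers every efficient procedure that outputs a softmax model. In particular, it covers efficient implementations of optimistic, pessimistic and trade-off risk minimization [5].

### 2.4 Improper Learners

Theorem 2.3 leaves open whether a richer class of predictors could avoid the loss. We now show that, for probability intervals and growing $k$, it cannot, apart from logarithmic factors.

A sample of *continuous learning with errors* (CLWE) [4] is a pair $(\xi,z)$ with

$$\xi\sim\mathcal N\big(0,\tfrac1{2\pi}I_n\big),\qquad z=2\sqrt n\,\langle w,\xi\rangle+e\bmod1,\qquad e\sim\mathcal N\big(0,\tfrac1{2\pi n^2}\big).$$

The secret $w$ is a uniformly random unit vector, shared by all samples. In the *null* distribution, $z$ is uniform on $[0,1)$ and independent of $\xi$.

**Assumption 2.1.** *No algorithm running in time $2^{n^{0.9}}$ distinguishes CLWE samples from null samples with constant advantage for all large $n$.*

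This is a special case of Assumption 3.4 in [20]. As explained there, the reduction of [4] derives it from the exponential quantum hardness of approximating the lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 2.4.** *Under Assumption 2.1, there is a constant $c$ such that the following holds for every $\theta>0$. No efficient learner, proper or not, has error at most $1-\theta$ for all sufficiently large $k$ on all calibrated problems whose annotations are probability intervals of diameter at most $c\log^5k/k$.*

*Proof.* Let $n$ be large, and set

$$J=\lceil n^{1/4}\rceil,\qquad M=2^J,\qquad k=JM,\qquad R=\sqrt{2nJ}+2,\qquad L=\lceil35R\rceil,\qquad D=2LJ.$$

Thus $D=O(n^{7/8})$. The labels are the pairs $(i,a)$ with $i\in[M]$ and $a\in\{0,\dots,J-1\}$.

*Examples.* One example uses $M$ input samples $(\xi_i,z_i)$. Round the coordinates of $\xi_i$ towards zero to multiples of $n^{-10}$, and round $z_i$ down to a multiple of $n^{-10}/J$. Draw independent uniform symbols $b_i\in\{0,\dots,J-1\}$, and put $\zeta_i=z_i+b_i/J\bmod1$.

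The instance $x$ lists, for each $i$, all monomials of degree at most $D$ in $(\xi_i,\zeta_i)$, divided by $d\,n^D$. Here $d\le M(n+2)^D$ is the total number of monomials. If all $\|\xi_i\|_\infty\le\sqrt n$, then $\|x\|_2\le1$. With $T=\{(i,b_i):i\in[M]\}$, the annotation is

$$C_T=\Big\{p:\ p_y\le\frac1{M-n-1}\text{ for }y\in T,\quad p_y\le\frac1{k^2}\text{ for }y\notin T\Big\}.$$

If two distributions are dominated by a vector $u$, their distance is at most $\sum_yu_y-1$. Hence

$$\alpha(C_T)\le\frac{n+1}{M-n-1}+\frac1k=O(J^5/k)=O(\log^5k/k).$$

*A polynomial.* Let $Q$ be the Taylor polynomial of $\sin(\pi v)$ at zero of degree less than $L$. For $|v|\le2R$, its error is at most $(2\pi eR/L)^L\le2^{-L}$. Define the non-negative polynomial

$$g(v)=4J^2\Big(Q(v)^2+\big(v/(2R)\big)^{2L}\Big).$$

For large $n$ it has two properties.

- If $|v|\le R$ and $v$ is within $2n^{-1/2}$ of an integer, then $g(v)=O(J^2/n)$, so $g(v)\le1/2$.
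- If $v$ is at distance at least $1/(2J)$ from the integers, then $g(v)\ge2$. For $|v|\le2R$ this follows from $|\sin\pi v|\ge1/J$. For $|v|>2R$ it follows from the second summand.

*The true model.* Suppose the input is CLWE with secret $w$. Define the logits

$$s_{(i,a)}=-g(v_{i,a})^J,\qquad v_{i,a}=2\sqrt n\,\langle w,\xi_i\rangle-\zeta_i+a/J.$$

These are polynomials of degree at most $D$ in $(\xi_i,\zeta_i)$, so $s=W^*x$ for a matrix $W^*$. The absolute values of the coefficients of $v_{i,a}$ sum to at most $2n+2$, and those of $g$ sum to $O(J^2)$. Therefore $\|W^*\|_F\le B$ for a bound $B=n^{O(D)}$ that does not depend on $w$.

Call an example *typical* if, before rounding, all its noise terms satisfy $|e_i|\le n^{-1/2}$, all $\|\xi_i\|_\infty\le\sqrt n$, and at most $n$ indices have $|2\sqrt n\langle w,\xi_i\rangle|>\sqrt{2nJ}$. By Gaussian tail bounds, the first two conditions fail with probability at most $2M(n+1)e^{-\pi n}$. The third fails with probability at most $(2Me^{-\pi J/2})^{n+1}\le2^{-n}$. So an example is typical with probability $1-2^{-\Omega(n)}$.

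In a typical example, after rounding, every $v_{i,b_i}$ is within $2n^{-1/2}$ of an integer. For $a\ne b_i$, the number $v_{i,a}$ is then at distance at least $1/(2J)$ from the integers. Moreover, $|v_{i,b_i}|\le R$ for all but $n$ indices. It follows that:

- all logits are at most 0;
- every label outside $T$ has logit at most $-2^J=-M$;
- at least $M-n$ labels in $T$ have logit at least $-2^{-J}=-1/M$.

The softmax denominator is therefore at least $(M-n)(1-1/M)\ge M-n-1$. Since $e^{-M}\le k^{-2}$, we obtain $h_{W^*}(x)\in C_T$. Thus, for each $w$, conditioning on typicality gives a calibrated problem. In it, the truth assigns probability at least $1-1/k$ to $T$.

*The distinguisher.* Run the learner on examples built as above, stopping it at its time bound. Build one more example $(x,C_T)$, draw a label from $\hat h(x)$, and accept if this label lies in $T$. Reject if any instance has norm greater than 1 or the learner fails to return a valid prediction. The total time is polynomial in $d$, $k$ and $B$, hence $2^{O(n^{7/8}\log n)}\le2^{n^{0.9}}$.

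For null inputs, each rounded $z_i$ is uniform on a grid invariant under shifts by $1/J$. The symbols $b_i$ of the last example are therefore independent of its instance and of the training data. The acceptance probability is at most $1/J$.

For CLWE inputs, all examples are typical with probability $1-o(1)$. A learner with error at most $1-\theta$ then causes acceptance with probability at least $\theta-1/k-o(1)$. The advantage is $\theta-o(1)$, contradicting Assumption 2.1. □

On these problems, Theorem 2.1 gives error $O(\log^5k/k)$ from polynomially many examples, while efficient learners cannot keep their error bounded away from 1. The scale $1/k$ is the right one, because Theorem 2.2 gives vanishing error whenever $\alpha=o(1/k)$. For 3-monotone annotations, $\alpha=o(1)$ already suffices.

## 3 Conclusion

We studied the cost of ambiguity in calibrated, well-specified credal learning of softmax models. Statistically, it is the diameter of the annotations. For efficient proper learners and fixed $k$, it is the diameter of their logarithmic hulls, up to a universal constant, provided that NP ≠ RP and that nearly precise annotations are allowed. The choice of uncertainty model therefore has computational consequences. Annotations that are 3-monotone cost at most a factor 2. Probability intervals can cost a factor of order $k$, and under a lattice assumption a factor $k/\mathrm{polylog}\,k$ persists for improper learners.

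Three problems remain open: 1) the constants $1/50$ and $1$ in Corollary 2.1 do not match, and the exact optimum is unknown; 2) our characterization for individual credal sets concerns proper learners, and we do not know its counterpart for improper learners at fixed $k$; 3) our algorithm attaining $\alpha_{\log}$ takes time exponential in $k$, and it would be useful to know for which families a constant multiple of $\alpha_{\log}$ is attainable in time polynomial in $k$.
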